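\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\def\pr{\hbox{pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill$\square$}
\newcommand{\pf}[1]{\par\medskip\noindent\underline{#1}\ }
\newtheorem{theorem}{\underline{\bf Theorem}}
\newtheorem{proposition}{\underline{\bf Proposition}}
\newtheorem{lemma}{\underline{\bf Lemma}}

\begin{document}

\begin{center}
{\LARGE\bf Asymptotically most powerful tests of Hardy-Weinberg equilibrium against random selection at a locus with many alleles}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}
We determine the largest asymptotic power with which a test of Hardy-Weinberg equilibrium can detect selection. Fitnesses are bounded, random and exchangeable, with equal expected marginal fitnesses, and power is averaged over them. Allele frequencies are arbitrary, provided that each allele accounts for a vanishing share of the homozygosity. Unless a slightly larger sample permits power arbitrarily close to one, the optimum has an explicit form and is approached by exact conditional tests that need no knowledge of the allele frequencies. These tests add up centered counts of cycles of genotypes. The first count is the excess of homozygotes, and the second is equivalent to the root-mean-square statistic of Ward and Carroll. When the fitnesses of the genotypes are independent with a common mean, the proviso on the sample size is unnecessary, and the root-mean-square test is asymptotically most powerful among all tests.

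\par\bigskip\noindent
\underline{\bf Some Key Words}: Cycle counts; Degree-corrected block model; Exact tests; Hardy-Weinberg equilibrium; Power envelope; Root-mean-square; Selection.

\par\medskip\noindent
\underline{\bf Short title}: Optimal tests against selection

\section{Introduction}

Viability selection alters the proportions of genotypes in a population, and so a sample of adults should reveal it as a deviation from Hardy-Weinberg equilibrium (HWE). How well this works has been in question at least since \citet{lc59}. At a locus with many alleles the table of genotypes is sparse, and tests are calibrated by permuting the observed alleles \citep{gt}. Any statistic then yields a test of exact level, and the choice between statistics is a matter of power alone.

\citet{wc} proposed the root-mean-square distance between observed and expected counts. In their simulations it outperformed the chi-square, likelihood-ratio, Hellinger and likelihood statistics against selection, though not against inbreeding. They also gave a sequence of data sets on which its p-value tends to zero while three classic p-values tend to one. Such comparisons leave the underlying question open. What is the greatest power that \emph{any} test can have against selection, and which test has it?

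In this article we answer that question for randomly drawn, exchangeable fitnesses at a locus that is not dominated by a few alleles. Our benchmark is the Neyman-Pearson test that knows both the allele frequencies and the law of the fitnesses. If the fitnesses are independent with a common mean, the exact root-mean-square test matches this benchmark asymptotically, although it knows neither. For general exchangeable fitnesses, the root-mean-square statistic turns out to be the second term of a series indexed by cycles of genotypes. We prove that this series matches the benchmark whenever the best power stays away from one for a slightly larger sample.

There are two relevant lines of earlier work. The first concerns quadratic statistics. \citet{pst} compute the limiting power of the root-mean-square test against alternatives in a fixed direction. A similar statistic is the score test for multiplicative overdispersion of Poisson counts \citep{dean}. That fact suggests optimality against independent fitnesses, but only for infinitesimal departures.

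The second concerns random graphs. A sample of genotypes is a multigraph whose vertices are alleles and whose edges are individuals. Cycle counts describe the likelihood ratio of a stochastic block model when its second moment is bounded \citep{mns,bmnn,bm}. \citet{mss} extended this description to the whole range below the detection threshold, for finitely many vertex types and equal, bounded expected degrees; \citet{ekj} had obtained a Gaussian counterpart for signals of rank one. For unequal degrees, \citet{glm} give an impossibility result under a tail condition on the degrees, and \citet{jkl} use signed polygons to find the order of magnitude of the detection boundary. Unequal and unknown frequencies are the main feature of the genetic problem. In the multigraph setting, our result gives the exact optimal power with unknown frequencies, with infinitely many types allowed, and with bounded or arbitrarily fast growing degrees. The main new tool is a finite-sample bound, valid for all allele frequencies, on the variance of the log-likelihood ratio in terms of the rate of growth of its mean.

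Section 2 describes the model and Section 3 the statistics. Section 4 illustrates the results on two models of selection, Section 5 states the theorems, and Section 6 discusses their scope. All proofs are in the {\bf Supplementary Material}.

\section{Selection with random fitnesses: set-up and motivation}

Consider alleles $\mathrm A_1,\dots,\mathrm A_r$ with positive frequencies $\theta_1,\dots,\theta_r$. Under HWE the genotype $c=\{j,k\}$ has probability $p_c=2\theta_j\theta_k$ if $j\ne k$, and $p_c=\theta_j^2$ if $j=k$. Under selection its probability is
\begin{equation}\label{select}
p_cw_c/\bar w,\qquad w_c=1+su_c,\qquad \bar w=\sum_c p_cw_c ,
\end{equation}
where $s\in(0,1)$ is the strength of selection and $|u_c|\le1$.

An investigator who does not know which alleles are favored will give the same weight to all relabelings of a fitness table. We therefore take
\begin{equation}\label{array}
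u_{jk}=U(\xi_j,\xi_k,\eta_{jk})\quad(j\neq k),\qquad u_{jj}=U_0(\xi_j),\qquad \E(u_{12}\mid\xi_1)=0 .
\end{equation}
Here the $\xi_j$ and the $\eta_{jk}=\eta_{kj}$ are independent uniform variables, and $U$ and $U_0$ are measurable functions with values in $[-1,1]$, with $U$ symmetric in its first two arguments. Apart from the bound and the centering, every infinite symmetric exchangeable array is a mixture of such arrays \citep{aldous}.

The centering says that all alleles have the same expected marginal fitness. It is motivated by the fact that fitness factors attached to single alleles preserve HWE and merely change $\theta$. Thus $\theta$ should be thought of as the frequencies in the sampled population, and the substantive assumption is that the fitnesses are unrelated to these frequencies.

The law of the fitnesses will enter through
\[
\tau_1=\E u_{11},\qquad \tau_2=\E u_{12}^2,\qquad \tau_\ell=\E(u_{12}u_{23}\cdots u_{\ell1})\quad(\ell\ge3).
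\]
Let $\lambda_i$ be the eigenvalues of the kernel $\E(u_{12}\mid\xi_1,\xi_2)$, and let $\lambda=\max_i|\lambda_i|$. Then $\tau_\ell=\sum_i\lambda_i^\ell$ for $\ell\ge3$.

Write $h=\sum_j\theta_j^2$ for the homozygosity. As the number $n$ of genotypes tends to infinity, $U$ and $U_0$ stay fixed, while $r$, $\theta$ and $s$ may vary subject to
\begin{itemize}
\item[(A1)] $\delta:=\max_j\theta_j/\sqrt h\to0$;
\item[(A2)] $2nhs^2\to x\in(0,\infty)$ and $s\to s_0\in[0,1)$.
\end{itemize}
Condition (A1) puts no lower bound on the frequencies and no upper bound on $r$. It holds, for example, if $r\to\infty$ and $\theta_j\propto j^{-a}$ with $0\le a\le1/2$. Condition (A2) sets the scale on which the problem is nontrivial. We speak of \emph{weak selection} when $s_0=0$. The case $s_0>0$ includes selection of fixed strength with $r$ proportional to $n$.

Let $P$ be the law of the sample under HWE. Let $Q$ be its law when $w$ is drawn once and the genotypes are then drawn independently from \eqref{select}. Throughout, \emph{power} means the probability of rejection under $Q$, and the level $\alpha\in(0,1)$ is fixed. We write $\beta^*(m)$ for the largest power of a test that uses $m$ genotypes and has level $\alpha$ under $P$, at the current values of $\theta$ and $s$. This test may depend on $\theta$, $s$, $U$ and $U_0$.

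\section{Test statistics}

\subsection{Fully conditional tests and the root-mean-square statistic}

Let $n_c$ and $n_j$ be the genotype and allele counts. The fitted counts are $m_{jk}=n_jn_k/(2n)$ for $j\neq k$ and $m_{jj}=n_j^2/(4n)$. The root-mean-square statistic is an increasing function of
\[
S=\sum_c(n_c-m_c)^2 .
\]
The \emph{fully conditional test} based on a statistic rejects for values in the upper $\alpha$ tail of its distribution under random permutation of the $2n$ sampled gene copies, with randomization at ties. Its level is exactly $\alpha$ for every $\theta$ and $n$.

\subsection{Cycle statistics}

For a gene copy $a$ in the sample, let $j(a)$ be its allele and $a'$ the other copy in the same individual. For distinct copies $a$ and $b$ put
\[
\Gamma_{ab}=\one\{j(a)=j(b)\}-g_a-g_b,\qquad
g_a=\frac{n_{j(a)}-1}{2n-2}-\frac{\sum_jn_j(n_j-1)}{2(2n-1)(2n-2)} .
\]
This is the centering of \citet{sr}, and it gives $\sum_{b\ne a}\Gamma_{ab}=0$. Define
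\begin{equation}\label{cycle}
C_\ell=\frac1{2\ell}\sum\Gamma_{a_1'a_2}\Gamma_{a_2'a_3}\cdots\Gamma_{a_\ell'a_1},
\qquad
T_K=\sum_{\ell=1}^K\log(1+s^\ell\tau_\ell)\,C_\ell ,
\end{equation}
where the first sum runs over sequences $a_1,\dots,a_\ell$ of copies from $\ell$ different individuals.

Without the centering, $C_3$ would count triples of individuals with genotypes such as $\{\mathrm A_1,\mathrm A_2\}$, $\{\mathrm A_2,\mathrm A_3\}$, $\{\mathrm A_3,\mathrm A_1\}$. For $\ell\ge3$ the $C_\ell$ are thus relatives of the signed cycles of \citet{bm} and \citet{jkl}. The first two have no counterpart in a simple graph. The statistic $C_1$ is the number of homozygotes minus its conditional expectation, and Lemma \ref{rmslemma} shows that $C_2$ is asymptotically equivalent to $S/2$ given the allele counts.

\subsection{Limiting distributions}

Put $v_\ell=x^\ell/(2\ell)$. Lemma \ref{limit} shows that the variables $V_\ell=s^\ell C_\ell$ converge jointly in law to independent variables $W_\ell$, as follows.
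\begin{itemize}
\item If $s_0=0$, then $W_\ell$ is normal with variance $v_\ell$. Its mean is $0$ under $P$ and $\tau_\ell v_\ell$ under $Q$.
\item If $s_0>0$, then $W_\ell=s_0^\ell(Y_\ell-\mu_\ell)$, where $\mu_\ell=v_\ell s_0^{-2\ell}$ and $Y_\ell$ is Poisson. The mean of $Y_\ell$ is $\mu_\ell$ under $P$ and $\mu_\ell(1+s_0^\ell\tau_\ell)$ under $Q$.
\end{itemize}
Let $\beta_K$ be the power of the level-$\alpha$ Neyman-Pearson test based on $W_1,\dots,W_K$, and set
\[
\beta=\lim_{K\to\infty}\beta_K,\qquad
\sigma_K^2=\sum_{\ell=1}^K\frac{x^\ell\tau_\ell^2}{2\ell},\qquad \sigma^2=\lim_{K\to\infty}\sigma_K^2 .
\]
Under weak selection $\beta=\Phi(\sigma-z_\alpha)$, where $z_\alpha$ is the upper $\alpha$ quantile of the standard normal distribution function $\Phi$. For $\ell\ge3$ we have $|\tau_\ell|\le\lambda^{\ell-2}$, and $\tau_\ell\ge\lambda^\ell$ if $\ell$ is even. Hence $\sigma$ is finite exactly when $x\lambda^2<1$, which is the Kesten-Stigum condition in the language of block models.

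\section{Two benchmark models}

\subsection{Independent fitnesses}

In the first model $U$ depends only on $\eta_{jk}$, and $\E u_{11}=0$. The fitnesses of the genotypes are then independent with mean one, as in the random fitness tables of \citet{lgt}. Only $\tau_2$ can be nonzero. Under weak selection the optimal power, which the root-mean-square test attains, is
\[
\Phi\{nh\var(w_{12})-z_\alpha\}+o(1).
\]
Power $80\%$ at the $5\%$ level therefore requires about $2.49/\{h\var(w_{12})\}$ genotypes. What matters is the effective number of alleles $1/h$, and not $r$.

\subsection{Two classes of alleles}

In the second model each allele receives an independent fair sign $\zeta_j$, and $u_{jk}=-\zeta_j\zeta_k$ for all $j,k$. Up to factors attached to single alleles, this is complete dominance of a favored class, with relative fitness $(1+s)^2/(1-s)^2$. Here $\tau_\ell=(-1)^\ell$, so that $\sigma^2=-\frac12\log(1-x)$ for $x<1$. Table \ref{tab} shows that the longer cycles now matter. They give power approaching one at $x=1$, whereas the root-mean-square test needs about five times as many genotypes to reach $80\%$.

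\begin{table}[ht]
\caption{Limiting power at the $5\%$ level under weak selection with $\tau_2=1$, evaluated from the formulas of Section 5.}\label{tab}
\medskip\centering
\begin{tabular}{|l||cccccc|}\hline
$x$ & .5 & .9 & .99 & 1 & 2 & 5\\ \hline
Root-mean-square test, either model & .08 & .12 & .13 & .13 & .26 & .80\\
Best test, independent fitnesses & .08 & .12 & .13 & .13 & .26 & .80\\
Best test, two classes & .15 & .28 & .45 & 1 & 1 & 1\\ \hline
\end{tabular}
\end{table}

\section{The asymptotic power envelope}

The main theorem requires only that the problem remain nontrivial for a slightly larger sample:
\begin{itemize}
\item[(A3)] $\limsup_n\beta^*(\lfloor(1+\varepsilon)n\rfloor)<1$ for some $\varepsilon>0$.
\end{itemize}

\begin{theorem}\label{main}
For any fitness law \eqref{array}, conditions (A1)--(A3) imply that $x\lambda^2<1$ and $\beta^*(n)\to\beta$. For each $K$, the fully conditional test based on $T_K$ has power at least
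\[
\beta-2\big(e^{\sigma^2}-e^{\sigma_K^2}\big)^{1/2}-o(1).
\]
In particular, it is asymptotically most powerful if $K\to\infty$ sufficiently slowly.
\end{theorem}

The next result gives ranges in which (A3) holds, and describes the power outside them.

\begin{proposition}\label{range}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] Condition (A3) holds for all $x$ under independent fitnesses, for $x<1$ in the two-class model, and for $x<1/6$ under every law \eqref{array}.
\item[(b)] If $x\lambda^2\ge1$, then $\beta^*(n)\to1$.
\item[(c)] Under weak selection, whether or not (A3) holds, the power of the fully conditional test based on $T_K$ tends to $\Phi(\sigma_K-z_\alpha)$.
\end{itemize}
\end{proposition}

We can now say when the root-mean-square test is the right one.

\begin{theorem}\label{rms}
Assume (A1) and (A2), and consider the fully conditional root-mean-square test.
\begin{itemize}
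\item[(a)] Under independent fitnesses its power is $\beta^*(n)-o(1)$, for every $x$ and $s_0$.
\item[(b)] Under weak selection its power tends to $\Phi(x\tau_2/2-z_\alpha)$, for every law \eqref{array}. If (A3) also holds, it is asymptotically most powerful if and only if $\tau_1=\lambda=0$.
\end{itemize}
\end{theorem}

Against independent fitnesses, then, no classic statistic and no combination of p-values has greater limiting power. Under weak selection, the two parts together show that the test is also asymptotically maximin over all laws \eqref{array} with a given $\tau_2$.

Theorem \ref{main} rests on a finite-sample result that needs none of (A1)--(A3). A \emph{Poisson sample of size $t$} consists of counts $N_c$ that, given $w$, are independent Poisson variables with means $tp_cw_c$. Let $Q_t$ be its law, let $P_t$ be its law when $w\equiv1$, and let $D(t)$ be the Kullback-Leibler divergence of $Q_t$ from $P_t$. Put $x_t=2ths^2$.

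\begin{theorem}\label{finite}
There is an absolute constant $C$ with the following property. For all $\theta$, all $s\in(0,1)$, all laws \eqref{array}, all $t$ with $D(t)>0$ and all $\varepsilon\in(0,1]$, some test of $P_{(1+\varepsilon)t}$ against $Q_{(1+\varepsilon)t}$ has error probabilities whose sum is at most
\[
\frac{C(1+x_t^2)}{\varepsilon D(t)} .
\]
\end{theorem}

In general a large divergence may be caused by rare events and say nothing about power. Theorem \ref{finite} excludes this when $x_t$ is bounded. It lets us deduce from (A3) that the divergence is bounded, and we then show that bounded divergence forces the likelihood ratio to be asymptotically a function of the cycle statistics.

\section{Concluding Remarks}

The root-mean-square statistic was put forward as a detector of absolute discrepancies. Theorem \ref{rms} shows that, under (A1) and (A2), it is optimal against independent \emph{relative} discrepancies of comparable size, which is what unstructured selection produces. Theorem \ref{main} shows what should be combined with it in other cases: the count of homozygotes when $\tau_1\ne0$, and the longer cycles when $\lambda>0$.

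Three limitations should be kept in mind. First, (A1) excludes loci dominated by a few alleles, including the Common Allele example of \citet{wc} and frequencies proportional to $1/j$. Only Theorem \ref{finite} applies there. Second, our optimality concerns average power, and a test aimed at one known fitness table can do better against that table. Third, for a general fitness law we locate the point where (A3) fails only between $1/6$ and $\lambda^{-2}$. In block models the corresponding point can lie strictly below the Kesten-Stigum bound \citep{bmnn}. Theorem \ref{main} holds up to that point wherever it is.

\clearpage
\begin{center}{\LARGE\bf Supplementary Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proof of Theorem \ref{finite}}\label{S1}

The idea is to control the influence of each allele on the log-likelihood ratio by the similarity of two fitness tables drawn from the posterior. That similarity is in turn controlled by $D'(t)$.

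For a Poisson sample $N$ of size $t$, put $L_w=\prod_cw_c^{N_c}e^{-tp_c(w_c-1)}$. Its average over $w$ is $L=dQ_t/dP_t$, and we set $Z=\log L$. We use three expectations. Under $\E_0$, $N$ has law $P_t$. Under $\E_\Pi$, $w$ and $w'$ are independent tables generated by \eqref{array}. Under $\E$ and $\pr$, $N$ has law $Q_t$, and $w$ and $w'$ are independent draws from the posterior given $N$.

With $\gamma_j=\theta_j/\sqrt h$, so that $\sum_j\gamma_j^2=1$, define
\begin{equation}\label{y}
y=t\sum_cp_c(w_c-1)(w_c'-1)=\frac{x_t}2\sum_{j,k}\gamma_j\gamma_ku_{jk}u'_{jk},\qquad J=\E y .
\end{equation}
The Poisson generating function gives $\E_0L_wL_{w'}=e^y$.

\begin{lemma}\label{entropy}
For every bounded function $\Psi(w,w')$, we have $\E\Psi\le J+\log\E_\Pi e^\Psi$.
\end{lemma}

\pf{Proof.} The law of $(N,w,w')$ has density $L_wL_{w'}/L$ with respect to the product of $P_t$ and two copies of the prior. Hence $\E e^{\Psi-y+Z}=\E_\Pi(e^{\Psi-y}\E_0L_wL_{w'})=\E_\Pi e^\Psi$. Apply Jensen's inequality and use $\E Z=D(t)\ge0$. \qed

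\begin{lemma}\label{variance}
The function $D$ is nondecreasing and convex, $J\le4tD'(t)$, and under $Q_t$
\[
\var Z\le17(1+x_t^2)(1+J).
\]
\end{lemma}

\pf{Proof.}
\begin{enumerate}
\item {\bf The effect of a set of genotypes.} For a set $B$ of genotypes, let $Z_B$ be the log-likelihood ratio of the counts outside $B$. Reveal those counts first, and then reveal the counts in $B$ as Poisson processes over times $z\in[0,t]$. Let $\hat w_c(z)\in(0,2)$ be the posterior mean of $w_c$ at time $z$; it is a martingale. A jump of $N_c$ multiplies the likelihood ratio by $\hat w_c(z-)$, and differentiation between jumps gives
\[
Z-Z_B=\sum_{c\in B}\int_0^t\big[\log\hat w_c(z-)\,dN_c(z)-p_c\{\hat w_c(z)-1\}\,dz\big].
\]
Under $Q_t$ the process $N_c$ has intensity $p_c\hat w_c$ in the observed filtration. Put $\phi(w)=w\log w-w+1$. Then $Z-Z_B$ is the sum of the drift $\sum_{c\in B}\int p_c\phi(\hat w_c)\,dz$ and a martingale with predictable variation $\sum_{c\in B}\int p_c\hat w_c\log^2\hat w_c\,dz$. On $(0,2)$,
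\[
(w-1)^2/4\le\phi(w)\le(w-1)^2,\qquad w\log^2w\le(w-1)^2 .
\]

When $B$ contains all genotypes, we obtain $D'(t)=\E\sum_cp_c\phi\{\hat w_c(t)\}$. This is nondecreasing by Jensen's inequality, and it is at least $J/(4t)$.

For general $B$, put $A_B=t\sum_{c\in B}p_c\{\hat w_c(t)-1\}^2$, where $\hat w_c(t)$ is the posterior mean given all of $N$. Both $A_B$ and $A_B^2$ are convex in $\hat w(t)$, so their expectations can only decrease when $\hat w(t)$ is replaced by $\hat w(z)$. With the Cauchy-Schwarz inequality for the drift, this yields
\begin{equation}\label{drop}
\E(Z-Z_B)^2\le2\E A_B+2\E A_B^2 .
\end{equation}

\item {\bf The effect of one allele.} Let $B_j$ be the set of genotypes containing allele $j$, and let $y_j$ be the part of the first sum in \eqref{y} over $B_j$. Then $A_{B_j}=\E(y_j\mid N)$, and
\[
y_j=x_t\gamma_j(R_j+\gamma_ju_{jj}u'_{jj}/2),\qquad R_j=\sum_{k\ne j}\gamma_ku_{jk}u_{jk}' .
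\]
Under $\E_\Pi$, given $\xi_j$ and $\xi_j'$, the terms of $R_j$ are independent, centered and bounded by $\gamma_k$. Hoeffding's lemma gives $\E_\Pi e^{zR_j}\le e^{z^2/2}$ for all real $z$. Integrating against a centered normal law of variance $1/2$ in $z$, we get
\begin{equation}\label{subg}
\E_\Pi\exp(R_j^2/4)\le\sqrt2 .
\end{equation}
By convexity, $\Psi=\sum_j\gamma_j^2R_j^2/4$ also satisfies $\E_\Pi e^\Psi\le\sqrt2$. Lemma \ref{entropy} therefore gives
\[
\sum_j\E A_{B_j}^2\le\sum_j\E y_j^2\le x_t^2(8\E\Psi+1/2)\le x_t^2(8J+4).
\]
Also $\sum_j\E A_{B_j}\le2J$.

\item {\bf The variance.} The variable $Z$ is a function of independent inputs: the $\xi_j$ and, for each genotype $c$, the pair consisting of $\eta_c$ (if $c$ is heterozygous) and a unit-rate Poisson process that generates $N_c$. The variable $Z_{B_j}$ does not depend on $\xi_j$, and $Z_{\{c\}}$ does not depend on the input of $c$. The Efron-Stein inequality \citep[Theorem 3.1]{blm} thus states that
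\[
\var Z\le\sum_j\E(Z-Z_{B_j})^2+\sum_c\E(Z-Z_{\{c\}})^2 .
\]
We have $\sum_c\E A_{\{c\}}=J$ and $A_{\{c\}}\le tp_cs^2\le x_t$. By \eqref{drop} and step 2,
\[
\var Z\le4J+2x_t^2(8J+4)+2(1+x_t)J\le17(1+x_t^2)(1+J).\qquad\square
\]
\end{enumerate}

\pf{Proof of Theorem \ref{finite}.} We may assume that $D(t)\ge1$. Since $\int_t^{(1+\varepsilon)t}D'/D^2\le1/D(t)$, some $t_1\in[t,(1+\varepsilon)t]$ satisfies
\[
t_1D'(t_1)\le\frac{2D(t_1)^2}{\varepsilon D(t)} .
\]
Thin the sample to size $t_1$, and reject if its log-likelihood ratio exceeds $D(t_1)/2$. By Markov's inequality the Type I error is at most $e^{-D(t_1)/2}\le2/D(t)$. By Chebyshev's inequality and Lemma \ref{variance}, the Type II error is at most
\[
68(1+4x_t^2)\Big\{\frac1{D(t_1)^2}+\frac8{\varepsilon D(t)}\Big\}.
\]
Since $D(t_1)\ge D(t)\ge1$, the theorem follows. \qed

\section{The cycle statistics}

From here on (A1) and (A2) are in force. We write $\lesssim$ for an inequality up to a constant independent of $n$ and $w$. Put $d=2nh$, so that $d\gtrsim1$ and $ds^2\to x$. Since $h\le\max_j\theta_j=\delta\sqrt h$, both $h$ and $\max_j\theta_j$ tend to zero. The off-diagonal $u_c$ are centered and uncorrelated, $\sum_cp_c^2\le2h^2$, and the homozygotes have total probability $h$. Therefore
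\begin{equation}\label{wbar}
\E(\bar w-1)^2\le6s^2h^2 .
\end{equation}

\begin{lemma}\label{limit}
For each $K$, under $P$ and under $Q$, the vector $(V_1,\dots,V_K)$ converges in law to the corresponding vector $(W_1,\dots,W_K)$ of Section 3.3.
\end{lemma}

\pf{Proof.} It suffices to treat $Q$, since $P$ is the case $u\equiv0$. Order the two copies in each individual at random. Given $w$, the individuals are then independent ordered pairs with law $\theta_j\theta_kw_{jk}/\bar w$.

Let $G(j,k)=\one\{j=k\}-\theta_j-\theta_k+h$. Then $|G|\le2$, and
\[
\sum_k\theta_kG(j,k)=0,\qquad\sum_k\theta_k|G(j,k)|\le4\delta\sqrt h,\qquad\sum_{j,k}\theta_j\theta_k|G(j,k)|\le4h .
\]
For a fixed connected multigraph on $q\ge2$ vertices, keeping a spanning tree and summing out its leaves one at a time gives
\begin{equation}\label{tree}
\sum_{j_1,\dots,j_q}\theta_{j_1}\cdots\theta_{j_q}\prod_{\text{edges }ab}|G(j_a,j_b)|\lesssim h^{q/2}\delta^{q-2}.
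\end{equation}
Let $V_\ell^\circ$ be $V_\ell$ with $\Gamma_{ab}$ replaced by $G_{ab}=G\{j(a),j(b)\}$. Call a factor $G_{ab}$ a \emph{link} between the copies $a$ and $b$. Each cycle, viewed as a set of links, occurs $2\ell$ times in \eqref{cycle}. So $V_\ell^\circ$ is $s^\ell$ times a sum over $\{1+o(1)\}(2n)^\ell/(2\ell)$ distinct cycles.

We use two cancellations when taking expectations of products of links.
\begin{itemize}
\item[(C1)] If a copy carries exactly one link, the factor $w_{jk}$ of its individual may be replaced by $su_{jk}$. Indeed, the constant term sums to zero against $G$.
\item[(C2)] Suppose that $\bar w$ has been replaced by $1$, and that an allele index $k$ occurs only in one factor $\theta_ku_{jk}$. By \eqref{array}, the expectation over $w$ vanishes unless $k$ equals another index. The sum over $k$ then contributes $O(\max_j\theta_j)$ in place of $1$.
\end{itemize}
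By \eqref{wbar}, replacing $\bar w$ by $1$ changes by $o(1)$ the expectation of any term that is bounded uniformly in $w$.

\begin{enumerate}
\item {\bf The joint moments of the $V_\ell^\circ$ converge.} Expand a product of these variables, and group its terms into finitely many patterns according to which individuals and copies coincide. Consider a pattern with $I$ individuals, of which the $i$th is used by $\nu_i$ cycles. It has $O(n^I)$ terms. Individual $i$ receives the factor $s^{\nu_i}$ from the normalization, and a further factor $s$ from (C1) if $\nu_i=1$. By \eqref{tree}, the contribution of the pattern given $w$ is at most a constant times
\[
(ns^2h)^I\prod\delta^{q-2},
\]
where the product is over the components of the graph of links, and $q$ is the number of copies in a component.

Thus only patterns in which every component has two copies survive. In such a pattern, moving alternately along links and within individuals shows that two cycles with a common individual are identical. The cycles therefore fall into disjoint groups of identical cycles.

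In a surviving pattern we may replace each link $G^\nu$, of multiplicity $\nu$, by $\one\{j=k\}$. For $\nu\ge2$ this holds because $\sum\theta_j\theta_k|G(j,k)^\nu-\one\{j=k\}|=o(h)$. For $\nu=1$, after (C1) has been applied, the difference is $-(\theta_j-h/2)-(\theta_k-h/2)$. Each of these two terms has absolute sum $O(h)$ and leaves one index to which (C2) applies.

Each link now carries a single allele $j$, with weight $\theta_j^2$. Coincidences between these alleles have relative weight $O(\delta^2)$, so we may take them to be distinct. The expectation then factors over groups. By \eqref{array}, the product of the fitnesses around a cycle of length $\ell$ has mean $1+s^\ell\tau_\ell$. Hence a group of $\nu$ cycles of length $\ell$ contributes, in the limit,
\[
v_\ell\tau_\ell\quad(\nu=1),\qquad v_\ell s_0^{\ell(\nu-2)}(1+s_0^\ell\tau_\ell)\quad(\nu\ge2),
\]
with $0^0=1$. These are the cumulants of $W_\ell$. The limiting moments are therefore those of independent $W_\ell$, and normal and Poisson laws are determined by their moments.

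\item {\bf The difference $V_\ell-V_\ell^\circ$ tends to zero in mean square.} We have
\[
\Gamma_{ab}=G_{ab}-\frac{\sum_{\tilde a\ne b}G_{\tilde ab}+\sum_{\tilde b\ne a}G_{a\tilde b}}{2n-2}+\frac{\sum_{\tilde a\ne\tilde b}G_{\tilde a\tilde b}}{(2n-1)(2n-2)} ,
\]
because the operation on the right maps $\one\{j(a)=j(b)\}$ to $\Gamma_{ab}$ and annihilates arrays of the form $f_a+f_b$. So $(V_\ell-V_\ell^\circ)^2$ expands into patterns in which at least one end of a link has been \emph{moved}, that is, replaced by a summation index. Each move carries a coefficient $O(1/n)$, and no link joins a copy to itself.

Take an individual in such a pattern. Let $\nu\ge0$ be the number of cycles that used it before the moves. Let $\rho$ be the number of moves out of it plus the number of moves into it. Let $e$ be the number of its copies that carry links after the moves. Let $f=1$ if one of its copies carries exactly one link, and $f=0$ otherwise. Charge $n^{-1/2}$ to the origin and to the destination of each move. By (C1) and \eqref{tree}, the contribution of the pattern given $w$ is at most a constant times the product, over its individuals, of
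\[
n^{1-\rho/2}s^{\nu+f}h^{e/2}\lesssim h^{(\rho+e-2)/2}s^{\rho+\nu+f-2}.
\]
Both exponents on the right are nonnegative. This is clear if $\rho\ge2$. If $\rho=0$, then $e=2$ and $\nu+f\ge2$. If $\rho=1$, then $e\ge1$ and $\nu+f\ge1$.

Now consider an individual that receives a move, so that $\rho\ge1$ and $e\ge1$. Its factor tends to zero unless $\rho=e=1$. In that case $\nu=0$, one of its copies carries exactly one link, and the other carries none. Then (C2) applies to the second copy. Every pattern therefore has expectation $o(1)$. \qed
\end{enumerate}

Below, $\theta^w$ denotes the vector of allele frequencies under \eqref{select}. Uniformly in $j$ and $w$, we have $\theta_j^w/\theta_j=1+O(s)$.

\begin{lemma}\label{perm}
The permutation distribution of $(V_1,\dots,V_K)$ converges weakly to the null law of $(W_1,\dots,W_K)$, in probability under $P$. Under weak selection the same holds in probability under $Q$.
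\end{lemma}

\pf{Proof.}
\begin{enumerate}
\item {\bf Under $P$.} We follow \citet{hoeff}. The sample and a randomly permuted sample are independent and identically distributed given the allele counts. It is therefore enough to show that their statistics are asymptotically independent: the conditional mean of each bounded continuous function then has variance tending to zero. By step 2 above we may work with the $V_\ell^\circ$.

Expand a mixed moment. Under $P$ the alleles of the $2n$ copies are independent. So a term factors if none of its original individuals shares a copy with one of its permuted individuals, which happens with probability $1-O(1/n)$. These terms give the product of the two separate moments, up to $o(1)$.

In any other term, group the individuals into clusters connected by shared copies. A cluster of $q$ individuals is either a path, with $q+1$ copies of which $q-1$ are shared, or a ring, with $q\ge2$ copies that are all shared. Each individual can be chosen in $O(n)$ ways, and each sharing contributes a probability $O(1/n)$. A nonzero term has at least two links at each of its copies, so every cluster receives at least the factor $s^2$. By \eqref{tree}, each copy contributes $O(h^{1/2})$. A path thus contributes $O(ns^2h^{(q+1)/2})=O(h^{(q-1)/2})$, and a ring contributes $O(h)$. Some cluster has $q\ge2$, so the total is $o(1)$.

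\item {\bf Under $Q$, when $s\to0$.} Fix $w$, and write the law of an ordered genotype as $\theta_j^w\theta_k^w(1+\Delta_{jk})$. Then $|\Delta_{jk}|\le\kappa=O(s)$, and $\Delta$ has mean zero in each index under $\theta^w$. Relative to HWE at $\theta^w$, the likelihood ratio of the allele counts is the average over permutations of the product of $1+\Delta$ over individuals.

Expand this product; compare \citet{hnw}. The part of degree $q$ is $\binom nq/\binom{2n}{2q}$ times a sum over the sets of $2q$ copies. Each summand is bounded by $\kappa^q$ and is centered in each of its arguments, so that summands belonging to different sets are orthogonal. The second moment of the likelihood ratio is thus at most
\[
\sum_{q=0}^n\binom nq^2\binom{2n}{2q}^{-1}\kappa^{2q}\le\frac1{1-\kappa^2}\to1 .
\]
Hence the allele counts under \eqref{select} and under HWE at $\theta^w$ have laws at total variation distance $o(1)$. For any sequence of tables $w$, the frequencies $\theta^w$ satisfy (A1) and (A2) with the same $x$, so step 1 applies to them. The permutation distribution depends only on the allele counts. It therefore converges in probability uniformly in $w$, and so under $Q$. \qed
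\end{enumerate}

\begin{lemma}\label{rmslemma}
There is a function $S_0$ of the allele counts alone such that $s^2(S-S_0)/2-V_2\to0$ in probability, under $P$ and under $Q$.
\end{lemma}

\pf{Proof.} Write $\equiv$ for equality up to a function of the allele counts. Let $B=\sum_c\binom{n_c}2$, $B_0=\sum_j\binom{n_{jj}}2$, $H=\sum_jn_{jj}$ and $Y=\frac12\sum_an_{j(a)}n_{j(a')}$. Expanding the square gives
\[
S/2\equiv B-Y/(2n)+\textstyle\sum_jn_{jj}m_{jj}.
\]
Since the rows of $\Gamma$ sum to zero,
\begin{align*}
4C_2+\sum_a\Gamma_{aa'}^2&=\sum_{a\ne b}\Gamma_{ab}\Gamma_{a'b'}=\sum_{a\ne b}\Gamma_{ab}\one\{j(a')=j(b')\}\\
&\equiv4B+4B_0+2H-4Y/(2n-2).
\end{align*}
Consequently
\begin{equation}\label{diff}
\frac S2-C_2\equiv\frac Y{2n(n-1)}+\frac14\Big(\sum_a\Gamma_{aa'}^2-2H\Big)-\frac12\sum_j\big\{(n_{jj}-m_{jj})^2-n_{jj}\big\}.
\end{equation}
We show that each term on the right is $o_p(d)$, conditionally on $w$ and uniformly in $w$.

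Let $\hat\theta_j=n_j/(2n)$ and $e_j=\hat\theta_j-\theta_j^w$. Then $\E e_j^2\lesssim\theta_j/n$ and $\E e_j^4\lesssim\theta_j^2/n^2+\theta_j/n^3$. As $1/n\lesssim h$, we get $\sum_j\hat\theta_j^2=O_p(h)$. It follows that $\max_j\hat\theta_j$ and $\max_a|g_a|$ are $o_p(1)$, while $\sum_a\hat\theta_{j(a)}$ and $\sum_a|g_a|$ are $O_p(d)$. Also $H=O_p(d)$. This disposes of the first two terms of \eqref{diff}.

For the third, let $q_j=\theta_j^2w_{jj}/\bar w$, and let $I_{ij}$ indicate that individual $i$ has genotype $\{j,j\}$. Then
\[
\sum_j\{(n_{jj}-nq_j)^2-n_{jj}\}=\sum_{i\ne i'}\sum_j(I_{ij}-q_j)(I_{i'j}-q_j)+\sum_j(nq_j^2-2q_jn_{jj}).
\]
The first sum on the right is centered, with variance at most $2n^2\sum_jq_j^2\lesssim\delta^2d^2$. The second has absolute mean at most $3n\sum_jq_j^2=o(d)$.

It remains to replace $nq_j$ by $m_{jj}=n\hat\theta_j^2$. We have $\sum_j(n_{jj}-nq_j)^2=O_p(d)$, and
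\[
\E\sum_j(m_{jj}-nq_j)^2\lesssim n^2\sum_j\big(s^2\theta_j^4+\theta_j^2\E e_j^2+\E e_j^4\big)\lesssim\delta^2d+d\max_j\theta_j+h+\frac1n=o(d).
\]
By the Cauchy-Schwarz inequality, the replacement costs $o_p(d)$. \qed

\medskip
By Markov's inequality, an error that tends to zero in probability under HWE does so conditionally on the allele counts as well. The proof of Lemma \ref{perm} therefore applies also with $s^2(S-S_0)/2$ in place of $V_2$.

\section{Proof of Theorem \ref{main}}\label{S3}

We return to the notation of Section \ref{S1}. Let $\Lambda_K$ be the likelihood ratio of $(W_1,\dots,W_K)$. It is a constant multiple of $e^T$, where $T$ is the limit in law of $T_K$. Its null second moment is $e^{\sigma_K^2}$, by direct calculation in both the normal and the Poisson case.

Steps 4 and 5 below compare second moments in the manner of \citet{janson}. Truncating according to the overlap of two posterior draws is an idea that we take from \citet{mss}; here Lemma \ref{entropy} controls that overlap on the scale of its prior fluctuations.

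\begin{enumerate}
\item {\bf The divergence is bounded.} Given $w$, a Poisson sample consists of a Poisson number, with mean $t\bar w$, of independent draws from \eqref{select}. The divergence of this Poisson law from the one with mean $t$ is at most $t(\bar w-1)^2$. For $t\lesssim n$ its expectation is $O(h)$, by \eqref{wbar}. Up to $o(1)$ in total variation, we may thus take the number of draws to be Poisson with mean $t$ and independent of $w$.

Since $\beta^*$ is nondecreasing, we may take $\varepsilon\le1$ in (A3). Suppose that $D\{(1+\varepsilon/3)n\}\to\infty$ along a subsequence. Theorem \ref{finite} gives tests with vanishing errors for Poisson samples of size $(1+\varepsilon/3)^2n\le(1+7\varepsilon/9)n$. Such samples can be simulated, up to $o(1)$ in total variation, from $\lfloor(1+\varepsilon)n\rfloor$ genotypes. This contradicts (A3). Hence
\begin{equation}\label{bounded}
D\{(1+\varepsilon')n\}=O(1)\quad\text{for some }\varepsilon'>0 .
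\end{equation}
The rest of the proof uses (A3) only through \eqref{bounded}.

Take $t=n+n^{2/3}$, so that $x_t\to x$. By Lemma \ref{variance}, $J$ is bounded. Since $\E_0L\log L=D(t)$ is bounded, $L$ is uniformly integrable under $P_t$. List the Poisson sample in random order, and compute the $V_\ell$ from its first $n$ members, which exist with probability tending to one. Lemma \ref{limit} then holds under $P_t$ and $Q_t$.

\item {\bf We have $x\lambda^2<1$.} The variable $\sum_{\ell\le K}\tau_\ell W_\ell$ has mean $0$ under the null and $\sigma_K^2$ under the alternative, and variance at most $2\sigma_K^2$ under both. If $x\lambda^2\ge1$, then $\sigma_K\to\infty$. Lemma \ref{limit} and Chebyshev's inequality then give tests whose two errors tend to zero, on letting $K$ grow slowly. This contradicts the uniform integrability of $L$.

\item {\bf Under $\E_\Pi$, $y$ converges in law to a variable $y_\infty$ with $\E e^{y_\infty}=e^{\sigma^2}$.} Expand a moment of the last expression in \eqref{y} as a sum over multigraphs on distinct alleles. A vertex of degree one makes the expectation zero, by \eqref{array}. Since $\sum_j\gamma_j^q\le\delta^{q-2}$ for $q\ge2$, only multigraphs with all degrees equal to two survive. These are disjoint unions of cycles, including loops and double edges.

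There are $2^{\ell-1}(\ell-1)!$ ways to join $\ell$ labeled, oriented edges into one cycle, and the product of $uu'$ around it has mean $\tau_\ell^2$. The limiting $\ell$th cumulant is therefore
\[
(x/2)^\ell\,2^{\ell-1}(\ell-1)!\,\tau_\ell^2=\ell!\,v_\ell\tau_\ell^2 .
\]
By step 2, the series $\sum_\ell z^\ell v_\ell\tau_\ell^2$ has radius of convergence greater than one. So these cumulants determine a law, and its moment generating function at $1$ equals $e^{\sigma^2}$.

\item {\bf The truncated second moment of $L$ is at most $e^{\sigma^2}+o(1)$.} Lemma \ref{entropy} with $\Psi=z\one\{y>R\}$, where $z>0$, gives
\[
z\,\pr(y>R)\le J+\log\big(1+e^z\,\E_\Pi\one\{y>R\}\big).
\]
Let $n$, then $R$, then $z$ tend to infinity. By step 3, $\lim_{R\to\infty}\limsup_n\pr(y>R)=0$. For any fixed $M$,
\begin{align*}
\E_0\min(L,M)^2&\le\E_0\{L^2\,\pr(y\le R\mid N)\}+M\,\E_0\{L\,\pr(y>R\mid N)\}\\
&=\E_\Pi\big(e^y\one\{y\le R\}\big)+M\,\pr(y>R).
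\end{align*}
By step 3, the first term has upper limit at most $e^{\sigma^2}$. Letting $R\to\infty$, we obtain $\limsup_n\E_0\min(L,M)^2\le e^{\sigma^2}$.

\item {\bf The cycle statistics determine $L$.} Let $(L_\infty,W_1,\dots,W_K)$ be any subsequential limit in law of $(L,V_1,\dots,V_K)$ under $P_t$. Step 4 gives $\E L_\infty^2\le e^{\sigma^2}$. Uniform integrability and Lemma \ref{limit} under $Q_t$ give $\E(L_\infty\mid W_1,\dots,W_K)=\Lambda_K$. Hence
\[
\E(L_\infty-\Lambda_K)^2\le e^{\sigma^2}-e^{\sigma_K^2}=:\epsilon_K^2 .
\]
Write $\min(\Lambda_K,M)=\psi(T)$, where $\psi$ is bounded, continuous and nondecreasing. By uniform integrability, $\limsup_n\E_0|L-\psi(T_K)|\le\epsilon_K+\E(\Lambda_K-M)_+$. So, uniformly over tests $\varphi$ based on $n$ genotypes,
\begin{equation}\label{approx}
\big|\E_Q\varphi-\E_P\{\varphi\,\psi(T_K)\}\big|\le\epsilon_K+\E(\Lambda_K-M)_++o(1).
\end{equation}

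\item {\bf The power.} Among tests of level $\alpha$, the quantity $\E_P\{\varphi\,\psi(T_K)\}$ is largest for the test that rejects in the upper tail of $T_K$. Its value is then $\int_{1-\alpha}^1\psi\{F^{-1}(z)\}\,dz$, where $F$ is the null distribution function of $T_K$. For the fully conditional test, the same formula holds given the allele counts, with $F$ the permutation distribution function.

By Lemmas \ref{limit} and \ref{perm}, both integrals converge, the second in probability, to the corresponding integral for $T$. That integral tends to $\beta_K$ as $M\to\infty$. By \eqref{approx},
\[
\beta_K-\epsilon_K-o(1)\le\text{power of the fully conditional test}\le\beta^*(n)\le\beta_K+\epsilon_K+o(1).
\]
Since $\epsilon_K\to0$, we conclude that $\beta^*(n)\to\beta$. The last inequality then gives $\beta\le\beta_K+\epsilon_K$, and the first gives the bound in the theorem. \qed
\end{enumerate}

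\section{Proofs of Proposition \ref{range} and Theorem \ref{rms}}

\pf{Proof of Proposition \ref{range}.} For (a), Jensen's inequality gives $D(t)\le\log\E_0L^2=\log\E_\Pi e^y$. We bound this in each of the three cases.
\begin{enumerate}
\item {\bf Independent fitnesses.} The terms of the first sum in \eqref{y} are independent and centered. By Hoeffding's lemma, $\E_\Pi e^y\le\exp\{\sum_c(tp_cs^2)^2/2\}\le\exp(x_t^2/4)$.

\item {\bf Two classes.} Here $y=(x_t/2)(\sum_j\gamma_j\zeta_j\zeta_j')^2$. The argument for \eqref{subg} gives $\E_\Pi e^y\le(1-x_t)^{-1/2}$ when $x_t<1$.

\item {\bf A general law.} The diagonal terms of $y$ sum to at most $x_t/2$. The remainder is the average, over all subsets $A$ of the alleles, of $\sum_{j\in A}X_j$, where
\[
X_j=2x_t\gamma_jR_j^A,\qquad R_j^A=\sum_{k\notin A}\gamma_ku_{jk}u_{jk}' .
\]
Given $\xi_k$ and $\xi_k'$ for $k\notin A$, the $X_j$ are independent and centered. Symmetrization by random signs gives
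\[
\E_\Pi\exp\sum_{j\in A}X_j\le\E_\Pi\prod_{j\in A}\cosh(2X_j)\le\E_\Pi\exp\Big\{8x_t^2\sum_{j\in A}\gamma_j^2(R_j^A)^2\Big\}.
\]
Inequality \eqref{subg} holds for $R_j^A$ as well. By convexity, the right side is at most $\sqrt2$ when $x_t\le1/6$, and then $\E_\Pi e^y\le\sqrt2e^{x_t/2}$.
\end{enumerate}
In each case $D\{(1+2\varepsilon)n\}$ is bounded for some $\varepsilon>0$. Thus \eqref{bounded} holds for the sample size $\lfloor(1+\varepsilon)n\rfloor$. By Section \ref{S3}, $\beta^*(\lfloor(1+\varepsilon)n\rfloor)$ tends to the value of $\beta$ at $(1+\varepsilon)x$, where $\sigma$ is finite. There the martingale $\Lambda_K$ is bounded in mean square, so the two product laws of $(W_\ell)_{\ell\ge1}$ are not singular. By Kakutani's dichotomy they are equivalent. This value of $\beta$ is therefore less than one, which is (A3).

Part (b) follows from the tests constructed in step 2 of Section \ref{S3}, which use only Lemma \ref{limit}.

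For (c), suppose that $\sigma_K>0$. Under $Q$, Lemma \ref{limit} shows that $T_K$ is asymptotically normal with mean and variance $\sigma_K^2$, and Lemma \ref{perm} shows that the critical value tends to $z_\alpha\sigma_K$. If $\sigma_K=0$, then $T_K=0$ and the power is $\alpha$. \qed

\pf{Proof of Theorem \ref{rms}.} Under independent fitnesses, (A3) holds by Proposition \ref{range}, and $\tau_\ell=0$ for all $\ell\ne2$. Thus $\epsilon_2=0$, and $\Lambda_2$ is a nondecreasing function of $W_2$ alone. By Lemma \ref{rmslemma} and the remark after it, \eqref{approx} and step 6 of Section \ref{S3} apply with $s^2(S-S_0)/2$ in place of $T_2$ and $W_2$ in place of $T$. Given the allele counts, this statistic is an increasing function of $S$, so its fully conditional test is the root-mean-square test. This proves (a).

Under weak selection, Lemmas \ref{limit} and \ref{rmslemma} show that $s^2(S-S_0)/2$ is asymptotically normal under $Q$, with mean $\tau_2x^2/4$ and standard deviation $x/2$. Its critical value tends to $z_\alpha x/2$, by the remark after Lemma \ref{rmslemma}. The power therefore tends to $\Phi(x\tau_2/2-z_\alpha)$. Under (A3), Theorem \ref{main} shows that this is optimal exactly when $\sigma=x\tau_2/2$. That means $\tau_\ell=0$ for all $\ell\ne2$, which is equivalent to $\tau_1=\lambda=0$. \qed

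\end{document}
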